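# Systematic DFT Frames With Generic Frequencies: Uniform Spectra and Unbounded Variance Gain at Fixed Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete Fourier transform (DFT) frame consists of $k$ columns of the $n$-point Fourier matrix. It is put in systematic form by choosing $k$ rows to carry the data. When the frequencies are consecutive and $k$ divides $n$, a suitable choice leaves the signal variance unchanged. We show that this behavior is exceptional. Let $n\to\infty$ with $k/n$ bounded away from $0$ and $1$. For all but a fraction $\exp(-n^{1-o(1)})$ of the frequency sets, the first $\frac16\ln\ln n$ spectral moments of all $2^n$ subframes are simultaneously close to their averages over random frequencies. As a result, every systematic form of such a frame multiplies the variance by at least a constant times $\ln\ln n$. Moreover, when $p-k\gg n/\ln\ln n$, the best $p$ rows have mean-squared error $(1+o(1))\frac{k(n-k)}{n(p-k)}$ per unit noise variance. The classical guarantee for greedy row selection is therefore asymptotically exact for almost every DFT frame. In the same range of $(n,k)$, we also construct real DFT frames whose systematic forms all multiply the variance by at least a constant times $\ln n/\ln\ln n$.

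## I. Introduction

Frames represent a signal by more coefficients than its dimension, and the surplus protects it against noise and loss. DFT frames are among the simplest examples. Their codewords are the length-$n$ signals whose spectrum lies in a prescribed set of $k$ frequencies.

Parity-based distributed source coding needs such a frame in *systematic* form, where $k$ samples of the codeword are the data themselves. Vaezi and Labeau [1] observed that this has a price. The parity samples can have a larger variance than the data, by an amount that depends on the data positions. For consecutive frequencies and $k\mid n$, equally spaced positions remove the price entirely. It is remarked in [1] that the analysis extends to arbitrary DFT frames, but this construction needs the frequencies to be distinct modulo $k$. Two questions remain. Can the data positions always be chosen so that the price is bounded? More generally, how good are the best $p$ rows of a typical DFT frame?

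Earlier work approaches these questions from three sides.

- **Random rows.** If the rows and the frequencies are drawn at random and independently, the spectrum follows the MANOVA law [2]. The same law is observed for random subsets of many deterministic frames [3]. These results do not cover rows chosen after the frequencies are known.
- **Selected rows.** De Hoog and Mattheij [4], and Avron and Boutsidis [5], give a greedy guarantee valid for every frame. The lower bounds in [5] use matrices built for the purpose, not Fourier matrices.
- **Exponential bases.** Ferguson, Mayeli and Sothanaphan [6] found subsets of finite groups whose best bases of characters have unbounded condition number. Kozma, Nitzan and Olevskii [7] found a subset of the line with no Riesz basis of exponentials, and further examples are now known [8], [9]. These results concern special sets and extreme eigenvalues. The variance is an average over all eigenvalues, and it can stay bounded while the condition number grows.

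In this paper, we answer the first question in the negative and determine the answer to the second asymptotically when $p-k\gg n/\ln\ln n$. All results are for large $n$, prime or composite, with the rate $k/n$ bounded away from $0$ and $1$.

The difficulty is that a frequency set contains at most $n$ random bits, while there are $2^n$ row sets, so a direct union bound fails. We show that the effect of one frequency on a spectral moment can be estimated from a vanishing fraction of the row set. A union bound over these short descriptions then succeeds. A separate argument, based on residue classes, gives explicit real frames with a stronger bound on the variance.

Several ideas are borrowed. Subsampling the diagonal factors of a long matrix product comes from classical simulations of quantum query algorithms [10], [11]. Using a random sample as a short description follows Katz and Trevisan [12]. Replacing one variable at a time is Lindeberg's method. Lemma 1 is a leave-one-out Jensen argument of the kind used in [13], and Lemma 2 builds on the translation technique of [7].

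Section II collects the preliminaries, and Section III formulates the selection problem. Section IV presents the main result on the eigenvalues, which Section V applies to the reconstruction error. Section VI gives the explicit frames, and Section VII concludes. The two longer proofs are in the Appendix.

Throughout, $(\cdot)^H$ is the conjugate transpose, $e_x$ is a standard basis vector, and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are taken entrywise. A *contraction* is a matrix of operator norm at most $1$. We fix $\delta\in(0,1/2]$, write $\rho=k/n$, and assume in all asymptotic statements that
$$\delta\le\rho\le1-\delta .$$
Constants $c,C$ and all asymptotic estimates depend only on $\delta$.

## II. Definitions and Preliminaries

Let $U$ be the unitary matrix with entries $U_{sx}=n^{-1/2}e^{2\pi i sx/n}$, where $s,x\in\mathbb Z_n$. For $S,K\subseteq\mathbb Z_n$, let $U_{S,K}$ be its submatrix with rows $S$ and columns $K$. Let $D_S$ be the diagonal projection onto $S$, and put
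$$Q=U^HD_SU .$$
Thus $Q$ is a circulant orthogonal projection of rank $|S|$. Its principal submatrix on $K$ is $Q_K=U_{S,K}^HU_{S,K}$.

**Definition 1.** For $t\ge1$, the $t$th *spectral moment* of the pair $(K,S)$ is
$$\Phi_t(K,S)=\frac1n\operatorname{tr}Q_K^t=\frac1n\operatorname{tr}(D_KQ)^t .$$

**Definition 2.** $X$ denotes a random subset of $\mathbb Z_n$ that contains each element independently with probability $\rho$.

We use the following standard facts.

**Proposition 1** ([14]). *Let $f$ be a real function on the subsets of $\mathbb Z_n$.*

1. *(Efron–Stein)* $\operatorname{Var}f(X)\le\mathbb E\sum_{y\notin X}\big(f(X\cup\{y\})-f(X)\big)^2$.
2. *(McDiarmid) If adding one element changes $f$ by at most $b/n$, then $\Pr\{f(X)\ge\mathbb Ef(X)+u\}\le e^{-2nu^2/b^2}$.*
3. *(Azuma–Hoeffding) If each of $\Sigma_1,\dots,\Sigma_L$ is a sum of $n$ martingale differences bounded by $b$, then $\mathbb E\max_l|\Sigma_l|\le b\sqrt{2n\ln(2L)}$.*

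**Proposition 2** (Schur). *The entrywise product of two contractions is a contraction.*

## III. Systematic DFT Frames

### A. Construction

The $(n,k)$ DFT frame with frequency set $K$, where $|K|=k$, has generator matrix $G=\sqrt{n/k}\,U_{\mathbb Z_n,K}$. Let $G_S$ consist of the rows of $G$ indexed by $S$. If $|S|=k$ and $G_S$ is invertible, then
$$G_{\rm sys}=GG_S^{-1}$$
is the systematic frame with data positions $S$. When $K=-K$, the code is closed under conjugation and every $G_{\rm sys}$ is real. We then call the frame *real*.

### B. Optimality Condition

For $|S|=p\ge k$, define
$$N(S,K)=\frac1k\operatorname{tr}(G_S^HG_S)^{-1}=\frac1n\operatorname{tr}Q_K^{-1},$$
with $N=\infty$ if $Q_K$ is singular.

This quantity has two meanings [1]. It is the mean-squared error (MSE) of least-squares reconstruction from the samples in $S$, under white noise of unit variance. For $p=k$, it also equals $\frac1n\operatorname{tr}(G_{\rm sys}^HG_{\rm sys})$, the ratio of the codeword variance to the variance of white data.

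**Definition 3.** Let $N_p(K)=\min_{|S|=p}N(S,K)$. The *variance gain* of the frame is $\Gamma(K)=N_k(K)$.

The benchmark is the following known bound. We include its proof to cover complex matrices.

**Proposition 3** ([4], [5]). *For every $K$ of size $k$ and every $k\le p\le n$,*
$$N_p(K)\le\frac kn\cdot\frac{n-k+1}{p-k+1}.\tag{1}$$

*Proof.* Write $Q_K=\sum_{s\in S}u_su_s^H$, and suppose that it is invertible and $|S|>k$. Deleting row $s$ increases $\operatorname{tr}Q_K^{-1}$ by
$$\frac{u_s^HQ_K^{-2}u_s}{1-u_s^HQ_K^{-1}u_s}.$$
The numerators sum to $\operatorname{tr}Q_K^{-1}$. The denominators are nonnegative and sum to $|S|-k$. Hence some deletion multiplies the trace by at most $(|S|-k+1)/(|S|-k)$. Start from $S=\mathbb Z_n$, where the trace is $k$, and iterate. ∎

## IV. Main Results on the Eigenvalues

For a fixed $S$, the moments $\Phi_t(X,S)$ concentrate around their means. The following theorem says that they do so for all $S$ at once. Put
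$$m=\big\lfloor\tfrac16\ln\ln n\big\rfloor .$$

**Theorem 1.** *Let $\delta\le k/n\le1-\delta$, and let $n$ be sufficiently large. All but a fraction $\exp(-n^{1-o(1)})$ of the $k$-element sets $K\subseteq\mathbb Z_n$ satisfy*
$$\big|\Phi_t(K,S)-\mathbb E\,\Phi_t(X,S)\big|\le2e^{-\sqrt{\ln n}}\tag{2}$$
*for every $S\subseteq\mathbb Z_n$ and every $1\le t\le m$.*

*Proof.* See Appendix A. ∎

All eigenvalues of $Q_K$ lie in $[0,1]$, so the moments determine their limiting distribution. A row set tailored to $K$ therefore yields asymptotically the same eigenvalue distribution as it would for unrelated random frequencies. This distribution still depends on $S$. The next lemma constrains it for every $S$.

**Lemma 1.** *Let $|S|=p$, $z>0$, and $\tau=\frac1n\mathbb E\operatorname{tr}(Q_X+zI)^{-1}$. Then*
$$\tau\Big[\frac{p-k}{n}+z(1-2\rho)+z(1+z)\tau\Big]\ge\rho(1-\rho).\tag{3}$$

*Proof.* For $x\in\mathbb Z_n$ and $J=X\setminus\{x\}$, consider the Schur complement
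$$\sigma_x=Q_{xx}+z-Q_{x,J}(Q_J+zI)^{-1}Q_{J,x}>0 .$$
By block inversion, $\sum_{x\in X}\sigma_x^{-1}=\operatorname{tr}(Q_X+zI)^{-1}$.

Since $Q^2=Q$, we have $\sum_{x\notin X}Q_{X,x}Q_{x,X}=Q_X-Q_X^2$. Together with the identity
$$\frac{\lambda-\lambda^2}{\lambda+z}=1+z-\lambda-\frac{z(1+z)}{\lambda+z},$$
this gives
$$\sum_{x\notin X}\sigma_x=p-|X|+z(n-2|X|)+z(1+z)\operatorname{tr}(Q_X+zI)^{-1}.$$

The variable $\sigma_x$ is independent of the event $x\in X$. With $x$ uniform on $\mathbb Z_n$, the two factors on the left of (3) are therefore $\rho\,\mathbb E\sigma_x^{-1}$ and $(1-\rho)\,\mathbb E\sigma_x$. Jensen's inequality completes the proof. ∎

## V. Performance Analysis

We now show that (1) is matched from below for almost every frame.

**Theorem 2.** *Let $\delta\le k/n\le1-\delta$, and let $n$ be sufficiently large. All but a fraction $\exp(-n^{1-o(1)})$ of the $k$-element sets $K$ satisfy, for every $k\le p\le n$,*
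$$\frac kn\cdot\frac{n-k}{p-k+50\,n/\ln\ln n}\ \le\ N_p(K)\ \le\ \frac kn\cdot\frac{n-k+1}{p-k+1}.$$

*Proof.* Only the lower bound needs proof. Let $K$ satisfy (2), let $|S|=p$, and put
$$v=\rho(1-\rho),\qquad d=\frac{p-k}{n}+\frac1m,\qquad z=\frac dm .$$
Then $m^{-2}\le z\le2/m\le1$.

If $\tau<v/d$, then $z(1+z)\tau\le1/(2m)$, and the bracket in (3) is at most $d+2/m$. Whether or not $\tau<v/d$, it follows that
$$\tau\ge\frac{v}{d+2/m}.$$

To pass from $X$ to $K$, let $T_m$ be the Chebyshev polynomial of degree $m$, and define
$$g(\lambda)=\frac1{\lambda+z}\Big(1-\frac{T_m(1-2\lambda)}{T_m(1+2z)}\Big).$$
This is a polynomial of degree $m-1$. Since $T_m(1+2z)\ge1+2m^2z$, on $[0,1]$ we have
$$\frac{1-\eta}{\lambda+z}\le g(\lambda)\le\frac{1+\eta}{\lambda+z},\qquad\eta=\frac1{1+2m^2z}.$$

In particular, $|g|\le2m^2$ on $[0,1]$. Expanding $g$ in shifted Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^m=(\ln n)^{O(1)}$. By (2) and $|K|=\mathbb E|X|$,
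$$\frac1n\operatorname{tr}g(Q_K)=\frac1n\mathbb E\operatorname{tr}g(Q_X)+o(1/m).$$
Consequently,
$$N(S,K)\ge\frac1n\operatorname{tr}(Q_K+zI)^{-1}\ge\frac{1-\eta}{1+\eta}\,\tau-o(1/m).$$

Since $d\ge1/m$,
$$\frac{1-\eta}{1+\eta}\,\tau\ge\frac{d}{d+1/m}\cdot\frac{v}{d+2/m}\ge\frac{v}{d+5/m}.$$
As $v\ge\delta/2$ and $d\le2$, the error $o(1/m)$ is absorbed on replacing $5$ by $6$. Finally, $d+6/m=(p-k)/n+7/m$, and $7/m\le50/\ln\ln n$ for large $n$. ∎

**Corollary 1.** *For the frames in Theorem 2, every choice of data positions multiplies the variance by at least*
$$\Gamma(K)\ge\frac{\rho(1-\rho)}{50}\ln\ln n .$$

**Corollary 2.** *For the frames in Theorem 2, if $(p-k)\ln\ln n/n\to\infty$, then*
$$N_p(K)=(1+o(1))\,\frac{k(n-k)}{n(p-k)}.$$

In this range of $p$, greedy deletion is thus asymptotically as good as exhaustive search. Moreover, almost every DFT frame is asymptotically a worst case for row selection. For example, at rate $1/2$ the best $(1+\varepsilon)k$ samples have limiting MSE $1/(2\varepsilon)$, for any fixed $0<\varepsilon\le1$. By comparison, $k$ samples give MSE $1$ when $n=2k$ and the frequencies are consecutive.

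## VI. Explicit Frames With Large Variance Gain

Theorem 2 does not name a particular frame. It also does not address real frames, which are too few to be covered by it. This section does both, with a faster growth rate.

### A. A Bound From Translates

**Lemma 2.** *Let $|S|=|K|=k$, with $Q_K$ invertible. Let $B\subseteq K$, and suppose that the translates $B+t_1,\dots,B+t_q$ are pairwise disjoint in $\mathbb Z_n$. Put $K^*=\bigcup_i\big((K\setminus B)+t_i\big)$. Then*
$$\sum_{x\in B}(Q_K^{-1})_{xx}\ge q\,(k-|K^*|).$$

*Proof.* The range $\mathcal W$ of $Q$ is shift invariant and has dimension $k$. Let $f_1,\dots,f_r$ be an orthonormal basis of the functions in $\mathcal W$ that vanish on $K^*$. Then $r\ge k-|K^*|$, and we may assume $r>0$.

By disjointness, there is an $i$ such that the total energy of the $f_l$ on $B+t_i$ is at most $r/q$. The shifted functions $f_l(\cdot+t_i)$ are orthonormal, belong to $\mathcal W$, and vanish on $K\setminus B$. Let $V$ be the $|B|\times r$ matrix of their values on $B$. Then $\|V\|_F^2\le r/q$.

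For $f,f'\in\mathcal W$, we have $f^Hf'=(f|_K)^HQ_K^{-1}(f'|_K)$. Hence $V^H\Theta V=I_r$, where $\Theta$ is the principal submatrix of $Q_K^{-1}$ on $B$. So $\Theta^{1/2}V$ is an isometry, and
$$r=\operatorname{tr}(V^H\Theta V)\le\|V\|_F\,\|\Theta V\|_F\le\sqrt{r/q}\,\sqrt{\operatorname{tr}\Theta}.$$
This gives $\operatorname{tr}\Theta\ge qr$. ∎

### B. Multiples of Small Primes

As an example, let $n>1$ be squarefree and let $K=\{x:\gcd(x,n)>1\}$. For a prime $q\mid n$, take $B=\{x:\gcd(x,n)=q\}$ and $t_i=in/q$. Then $K^*=K\setminus B$. These sets $B$ are disjoint for different $q$, so their contributions add:
$$\Gamma(K)\ge\frac{\varphi(n)}n\sum_{q\mid n}\frac q{q-1},$$
where $\varphi$ is Euler's function. The same mechanism works when the primes do not divide $n$.

**Theorem 3.** *Let $\delta\le k/n\le1-\delta$, and let $n$ be sufficiently large. There is an explicit real $(n,k)$ DFT frame with*
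$$\Gamma(K)\ge\Big(\frac{1-\rho}{4}-o(1)\Big)\frac{\ln n}{\ln\ln n}.$$
*Apart from $o(n)$ deletions, its frequencies are the integers $|x|<n/2$ that are divisible by a prime in a specified interval.*

*Proof.* See Appendix B. ∎

## VII. Conclusions

We have shown that, at rates bounded away from $0$ and $1$, adapting the rows to the frequencies does not change the limiting subframe spectrum of a typical DFT frame. This determines the optimal MSE under any fixed amount of oversampling. It also shows that the variance gain of systematic encoding tends to infinity for almost all DFT frames, and we gave explicit real frames with the same property.

We have not determined the true order of $\Gamma(K)$ for a typical $K$. It lies between the order $\ln\ln n$ of Corollary 1 and the order $n$ of Proposition 3. Our lower bounds are asymptotic and grow too slowly to predict performance at practical block lengths.

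## VIII. Appendix

### A. Proof of Theorem 1

We need two lemmas. The first converts short descriptions of the row set into uniform concentration.

**Lemma 3.** *For each $S\subseteq\mathbb Z_n$, let $f_S$ be a real function of $K\subseteq\mathbb Z_n$, and put*
$$h_S(K,y)=n\big[f_S(K\cup\{y\})-f_S(K)\big],\qquad y\notin K .$$
*Let $Z$ be a finitely valued random variable that determines a set $R\subseteq\mathbb Z_n$. Suppose that a function $\hat h$ with values in $[-b,b]$ satisfies*
$$\frac1n\sum_{y\notin K}\mathbb E_Z\big|h_S(K,y)-\hat h(Z,S\cap R,K,y)\big|\le\mathcal E(K)$$
*for all $K$ and $S$. Then*
$$\mathbb E\max_S\big|f_S(X)-\mathbb Ef_S(X)\big|\le\frac{1+\ln n}{1-\rho}\,\mathbb E\,\mathcal E(X)+3b\sqrt{\frac{\mathbb E|R|+1}{n}} .$$

*Proof.* Let $X'$ be a copy of $X$, and let $y_1,\dots,y_n$ be a uniformly random ordering of $\mathbb Z_n$. Take $X$, $X'$, $Z$ and the ordering to be independent. Let $S=S(X)$ attain the maximum. The left side is then at most $\mathbb E|f_S(X)-f_S(X')|$.

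Let $X_i$ agree with $X$ on $y_1,\dots,y_i$ and with $X'$ elsewhere. Put $J_i=X_i\setminus\{y_i\}$. Let $\xi_i$ and $\xi_i'$ be the indicators of $y_i\in X$ and $y_i\in X'$. Then
$$f_S(X)-f_S(X')=\frac1n\sum_{i=1}^n(\xi_i-\xi_i')\,h_S(J_i,y_i).\tag{4}$$

We first bound the cost of replacing $h_S$ by $\hat h$ in (4). The bit $\xi_i'$ is independent of $(J_i,y_i,S,Z)$. It vanishes with probability $1-\rho$, and in that case $J_i=X_{i-1}$. Given $X,X',y_1,\dots,y_{i-1}$, the element $y_i$ is uniform on $n-i+1$ elements. Also, $X_{i-1}$ has the same law as $X$. Hence
$$\mathbb E\big|h_S(J_i,y_i)-\hat h(Z,S\cap R,J_i,y_i)\big|\le\frac1{1-\rho}\cdot\frac n{n-i+1}\,\mathbb E\,\mathcal E(X).$$
Averaging over $i$ gives the first term of the bound.

Now condition on $Z$ and the ordering, and fix $Y\subseteq R$. Given $X'$, the terms $(\xi_i-\rho)\hat h(Z,Y,J_i,y_i)$ are martingale differences. Given $X$, so are the terms $(\rho-\xi_i')\hat h(Z,Y,J_i,y_i)$, read in reverse order. There are $2^{|R|}$ choices of $Y$. Applying Proposition 1(3) to both sums, and then Jensen's inequality, gives the second term. ∎

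The second lemma supplies the descriptions. Fix $0<\theta\le1/2$. A *mask* is a diagonal matrix whose diagonal entries are independent and equal to $1/\theta$ with probability $\theta$, and to $0$ otherwise. For independent masks $Z_0,Z_1,\dots$, put $\hat Q_i=U^HZ_iD_SU$.

**Lemma 4.** *Let $A_i$ be fixed contractions and $v_0$ a fixed vector. Define*
$$v_{i+1}=A_iQv_i,\qquad\hat v_0=v_0,\qquad\hat v_{i+1}=A_i\hat Q_i\hat v_i .$$
*For every fixed contraction $L$ with $n$ columns,*
$$\big(\mathbb E\|L(\hat v_r-v_r)\|_4^4\big)^{1/4}\le2\sum_{i<r}\theta^{-(r-i)}\|Uv_i\|_4 .$$

*Proof.* Telescoping gives
$$\hat v_r-v_r=\sum_{i<r}\big(A_{r-1}\hat Q_{r-1}\cdots A_{i+1}\hat Q_{i+1}\big)A_iU^H(Z_i-I)D_SUv_i .$$
After multiplication by $L$, term $i$ has the form $\theta^{-(r-i)}F\operatorname{diag}(\zeta)w$, with $w=D_SUv_i$. Here $F$ is a contraction independent of $\zeta$, and the entries of $\zeta$ are independent, real, centered and bounded by $1$. Therefore
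$$\mathbb E_\zeta\|F\operatorname{diag}(\zeta)w\|_4^4\le3\sum_s\Big(\sum_l|F_{sl}|^2|w_l|^2\Big)^2\le3\|w\|_4^4 .$$
The last step holds because the rows and columns of $F$ have norm at most $1$. Minkowski's inequality finishes the proof. ∎

We now prove the theorem. For any $K\subseteq\mathbb Z_n$, define
$$M_t=U(D_KQ)^t,\qquad\Psi_t(K,S)=\frac1n\|M_t\|_4^4,$$
and put
$$\psi_t=\mathbb E\max_S\Psi_t(X,S),\qquad\phi_t=\mathbb E\max_S\big|\Phi_t(X,S)-\mathbb E\Phi_t(X,S)\big| .$$
Note that $\psi_0=1/n$. We bound $\psi_t$ and $\phi_t$ in terms of $\psi_0,\dots,\psi_{t-1}$.

Fix $t\ge1$ and write
$$\omega_y=\sum_{i<t}\theta^{-(t-i)}\|M_ie_y\|_4,\qquad\omega=\Big(\frac1n\sum_y\omega_y^4\Big)^{1/4}.$$
By the inequalities of Minkowski and Jensen, for $K=X$,
$$\mathbb E\max_S\omega\le\sum_{i<t}\theta^{-(t-i)}\psi_i^{1/4}.\tag{5}$$

*Step 1: Adding one frequency.* Let $y\notin K$ and $D_+=D_{K\cup\{y\}}$. Write $M=M_t$ and $M^+=U(D_+Q)^t$. Then
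$$\Delta:=M^+-M=\sum_{j<t}a_jb_j^H,\qquad a_j=M_je_y,\quad b_j=Q(D_+Q)^{t-1-j}e_y .\tag{6}$$
All $a_j$ and $b_j$ have norm at most $1$, and so do the columns of $M$ and $M^+$. Hence
$$\sum_{s,x}\big(|M_{sx}|^2+|M^+_{sx}|^2\big)|\Delta_{sx}|^2\le2\sum_x\max_s|\Delta_{sx}|^2\le2\Big(\sum_j\|a_j\|_\infty\Big)^2\le2t\omega_y .\tag{7}$$

Take $f_S=\Psi_t(\cdot,S)$ in Lemma 3. Put $W_{sx}=|M_{sx}|^2M_{sx}$, which defines a contraction by Proposition 2. Taylor's formula and (7) give
$$\Big|h_S(K,y)-4\operatorname{Re}\sum_{j<t}a_j^HWb_j\Big|\le12t\omega_y .\tag{8}$$
Every $M+u\Delta$ with $0\le u\le1$ is a contraction. By (6) and Proposition 2, the derivative of $\|M+u\Delta\|_4^4$ in $u$ has modulus at most $4t$. Thus $|h_S|\le4t$.

*Step 2: Estimation from a sample of the rows.* Let $Z$ consist of three independent sequences of $t$ masks, and let $R$ be the union of their supports. Then $\mathbb E|R|\le3t\theta n$. Form $\hat M$, $\hat a_j$ and $\hat b_j$ by masking each occurrence of $Q$ as in Lemma 4, using the first, second and third sequence, respectively. These estimates depend on $S$ only through $S\cap R$.

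Put $E=\hat M-M$. Lemma 4 with $L=U$, applied to each column, gives $\mathbb E\|E\|_4^4\le16n\omega^4$.

Project each entry of $\hat M$ onto the unit disk, and apply $\alpha\mapsto|\alpha|^2\alpha$ entrywise. The result differs from $W$ at $(s,x)$ by at most $3(|M_{sx}|+|E_{sx}|)|E_{sx}|$. Let $\hat W$ be the contraction nearest to this result in Frobenius norm. This last projection does not increase the distance to $W$, so
$$\|\hat W-W\|_F\le3\big(\|M\|_4\|E\|_4+\|E\|_4^2\big).$$
Since $\|M\|_4^4\le n$, and since $W$ and $\hat W$ are contractions,
$$n^{-1/2}\,\mathbb E\|\hat W-W\|_F\le\min\{2,\ 6\omega+12\omega^2\}\le18\omega .$$

We now replace the three factors of $a_j^HWb_j$ in turn.

- *Replacing $W$ by $\hat W$.* Neither matrix depends on $y$, and $M_j$ is a contraction. Hence
$$\frac1n\sum_{y\notin K}\mathbb E\big|a_j^H(\hat W-W)b_j\big|\le\frac1n\,\mathbb E\sum_y\|(\hat W-W)^HM_je_y\|\le18\omega .$$
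- *Replacing $a_j$ by $\hat a_j$.* Condition on $\hat W$ and use Lemma 4 with the row vector $L=(\hat Wb_j)^HU$. The expected error is at most $2\omega_y$.
- *Replacing $b_j$ by $\hat b_j$.* Condition on $\hat W$ and $\hat a_j$, and note that $\|\hat a_j\|\le\theta^{-j}$. Use Lemma 4 with $r=t-j$, $L=\theta^j\hat a_j^H\hat W$, and $v_i=(D_+Q)^ie_y$ for $i<r$. Identity (6), with $i$ in place of $t$, gives $\|Uv_i\|_4\le\sum_{l\le i}\|M_le_y\|_4$. The expected error is therefore at most
$$2\sum_{i<t}\theta^{-(t-i)}\sum_{l\le i}\|M_le_y\|_4\le4\omega_y .$$

Let $\hat h$ be $4\operatorname{Re}\sum_j\hat a_j^H\hat W\hat b_j$, truncated to $[-4t,4t]$. By (8) and the three bounds above, Lemma 3 applies with $b=4t$ and $\mathcal E(K)=Ct\max_S\omega$.

For $f_S=\Phi_t(\cdot,S)$, identity (6) gives exactly $h_S=\operatorname{Re}\sum_ja_j^HUb_j$. The same argument applies with $W=\hat W=U$.

*Step 3: The mean of $\Psi_t$ for fixed $S$.* Take $K=X$. Since $Q$ is circulant, translating $X$ shifts the columns of $M$ cyclically and multiplies its rows by phases. Thus $\mathbb E|M_{sx}|^2$ does not depend on $x$. Each row of $M$ has norm at most $1$, so $\mathbb E|M_{sx}|^2\le1/n$.

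Proposition 1(1) and (7) give $\sum_{s,x}\operatorname{Var}\big(|M_{sx}|^2\big)\le4tn\,\mathbb E\omega$. Hence
$$\mathbb E\Psi_t(X,S)\le\frac1n+4t\,\mathbb E\omega .$$

*Step 4: Induction.* Steps 2 and 3, Lemma 3 and (5) show that, for every $0<\theta\le1/2$,
$$\max\{\psi_t,\phi_t\}\le\frac1n+Ct\ln n\sum_{r=1}^t\theta^{-r}\psi_{t-r}^{1/4}+Ct\sqrt{t\theta+\frac1n}.\tag{9}$$

Put $\varepsilon_t=n^{-20^{-t}}$. For $t\le m$ we have $20^t\le\sqrt{\ln n}$, and so $\varepsilon_t\le e^{-\sqrt{\ln n}}$.

Let $1\le t\le m$, and suppose that $\psi_i\le\varepsilon_i$ for all $i<t$. This holds for $i=0$. Choose $\theta=\varepsilon_t^3$. Then $1/n\le\varepsilon_t^3$, and
$$\theta^{-r}\psi_{t-r}^{1/4}\le\varepsilon_t^{\,20^r/4-3r}\le\varepsilon_t^2\qquad(1\le r\le t).$$
The right side of (9) is thus at most $Cm^2(\ln n)\,\varepsilon_t^{3/2}$. For large $n$, this is at most $\varepsilon_t$, uniformly in $t\le m$. By induction, $\psi_t$ and $\phi_t$ are at most $e^{-\sqrt{\ln n}}$ for $1\le t\le m$.

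*Step 5: Counting frequency sets.* Adding one element to $K$ changes $\max_S|\Phi_t(K,S)-\mathbb E\Phi_t(X,S)|$ by at most $t/n$. By Proposition 1(2), the probability that $X$ violates (2) is at most
$$m\exp\big(-2n\,e^{-2\sqrt{\ln n}}/m^2\big).$$
Since $k$ is the mode of $|X|$, we have $\Pr\{|X|=k\}\ge1/(n+1)$. Conditioned on this event, $X$ is a uniform $k$-element set. The exceptional fraction is therefore at most $\exp(-n^{1-o(1)})$. ∎

### B. Proof of Theorem 3

Let $w=\frac12\ln n$. By the prime number theorem, the product $P$ of all primes up to $w$ is $n^{1/2+o(1)}$.

For a set $\mathcal P$ of such primes, let $K_{\mathcal P}\subseteq\mathbb Z_n$ consist of the integers $|x|<n/2$ that are divisible by a member of $\mathcal P$. By periodicity,
$$|K_{\mathcal P}|=n\big(1-\beta(\mathcal P)\big)+O(P),\qquad\beta(\mathcal P)=\prod_{q\in\mathcal P}\Big(1-\frac1q\Big).\tag{10}$$
Below, an interval stands for the set of primes in it.

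*Construction.* Let $q_0\le w$ be the largest prime with $|K_{[q_0,w]}|\ge k$. It exists because $\beta([2,w])\to0$. Let $q_1$ be the smallest prime with $|K_{[q_0,q_1]}|\ge k$. Put $\mathcal P=[q_0,q_1]$ and $\beta=\beta(\mathcal P)$.

Delete from $K_{\mathcal P}$ its largest pairs $\pm x$, and also $0$ if parity requires it, until $k$ elements remain. Call the result $K$. Then $K=-K$.

*Size of the parameters.* By the choice of $q_0$ and (10),
$$\beta((q_0,w])\ge1-\rho-O(P/n),\qquad\beta([q_0,w])\le\beta\le1-\rho+O(P/n).$$
By Mertens' theorem, these imply $q_0\ge w^c$ and $q_0=o(w)$. They also give
$$\beta((q_1,w])=\frac{\beta([q_0,w])}{\beta}\ge1-O(1/q_0).$$
So $(q_1,w]$ contains $O(w^{1-c})$ primes, and hence $q_1\sim w$.

The minimality of $q_1$ gives
$$k>|K_{\mathcal P\setminus\{q_1\}}|=n\Big(1-\beta-\frac\beta{q_1-1}\Big)+O(P).\tag{11}$$
In particular, $\beta=1-\rho+o(1)$, and only $o(n)$ elements were deleted.

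*The lower bound.* For $q\in\mathcal P$, let $B_q$ consist of those $x\in K$ with $|x|<n/2-P$ that are divisible by $q$ and by no other member of $\mathcal P$. These sets are disjoint for different $q$.

Take $t_i=iP/q$ for $0\le i<q$. The translates $B_q+t_i$ stay inside $(-n/2,n/2)$ and lie in distinct residue classes modulo $q$. They are therefore disjoint in $\mathbb Z_n$.

An element of $K\setminus B_q$ either lies within $P$ of $\pm n/2$ or is divisible by another member of $\mathcal P$. Adding $t_i$ preserves that divisibility. Hence, in the notation of Lemma 2,
$$|K^*|\le|K_{\mathcal P\setminus\{q\}}|+O(P).$$
By (10) and (11),
$$k-|K^*|\ge n\beta\Big(\frac1{q-1}-\frac1{q_1-1}\Big)-O(P)\ge n\beta\Big(\frac1q-\frac1{q_1}\Big)-O(P).$$

Summing Lemma 2 over $q\in\mathcal P$ shows that every $S$ of size $k$ satisfies
$$N(S,K)\ge\beta\sum_{q\in\mathcal P}\Big(1-\frac q{q_1}\Big)-O\Big(\frac{w^2P}{n}\Big).$$
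The error term tends to $0$. By the prime number theorem, the sum is asymptotic to
$$\frac{w}{2\ln w}\sim\frac{\ln n}{4\ln\ln n}. \qquad ∎$$
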